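# A DOMINATED CONVERGENCE PROOF OF $L^p$ CONVERGENCE FOR STOCHASTIC INVERSE PROBLEMS WITH APPROXIMATE DENSITIES

Claude

*Autonomous unpublished manuscript*

Data-consistent inversion updates an initial density on model parameters by the ratio of an observed to a predicted density. Butler, Spence, Wildey, and Yen proved that the update converges in $L^p$ when approximations of the predicted or observed density do, provided the initial density is bounded. This work gives a proof consisting of one application of the dominated convergence theorem. It treats both approximations at once and needs no disintegration of measures, truncation, or error estimate. The initial density need only belong to $L^p$, and the approximations need only converge in measure. The accompanying rates in the "almost" sense follow from one algebraic identity. We also give short derivations of related stability results for $f$-divergences and integral probability metrics, with closed-form examples that mark their limits.

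**KEY WORDS:** *uncertainty quantification, inverse problem, push-forward measure, data-consistent inversion, dominated convergence*

## 1. INTRODUCTION

Many problems in uncertainty quantification ask for a distribution of model inputs that explains the variability seen in model outputs. The densities entering such a calculation are usually estimated from samples, so one needs to know that better estimates give better solutions.

Data-consistent inversion (DCI) solves this problem by re-weighting an initial density so that its push-forward through a quantities of interest (QoI) map is the observed density [1]. A formula of the same form appears in Bayesian melding [8]. The weight is the observed density divided by the predicted density, which is the push-forward of the initial one. The apparent obstacle to a convergence proof is that this denominator may be arbitrarily small.

A Bayesian posterior is also a re-weighted density, although its weight is a likelihood and it need not reproduce an observed distribution. In that setting, domination is a familiar route to continuity. For instance, Latz [7, Theorem 3.6] obtains well-posedness from a likelihood that is continuous in the data and has an integrable majorant. We carry this idea over to DCI, where the usual predictability assumption supplies the majorant.

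Earlier work on DCI established stability in total variation [1] and convergence under approximation of the QoI map [2,4]. More recent studies address total variation and weak continuity [9] and optimality in $f$-divergences [6]. The closest work is that of Butler, Spence, Wildey, and Yen [3]. We take its $L^p$ convergence theorem, Theorem 15, together with the companion Theorems 16–18, as its main result. The proof in [3] splits the data space at a level of the predicted density chosen according to the error tolerance. It estimates each piece using Hölder's inequality and the disintegration theorem, and it is then adapted to the observed density. We know of no simpler proof in the literature, although we have not seen the related thesis [10].

Our proof makes no such split. The weights are uniformly bounded, and along a subsequence they converge wherever the predicted density is positive, apart from a null set. Dominated convergence then applies directly on the parameter space. These tools are classical, and only their use for this theorem is claimed here. In particular, almost everywhere convergent subsequences are discussed in the introduction of [4], and Theorem 4.4 there assumes an initial density in $L^p$ for the different problem of approximate maps.

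Section 2 fixes notation and recalls the result of [3]. Section 3 states the convergence theorem and its rates. Section 4 treats the other discrepancies considered in [3]. Examples and conclusions follow in Sections 5 and 6, and the appendices contain the proofs.

## 2. DATA-CONSISTENT INVERSION

Let $(\Lambda,\mathcal B_\Lambda,\mu_\Lambda)$ and $(\mathcal D,\mathcal B_{\mathcal D},\mu_{\mathcal D})$ be the parameter and data spaces, with their Borel sets and Lebesgue measures, and let $Q:\Lambda\to\mathcal D$ be measurable. Densities are represented by finite, nonnegative Borel functions. The measure with density $\pi_\bullet$ is written $\mathbb P_\bullet$. Throughout, $1\le p<\infty$.

### 2.1 The Updated Density

We are given probability densities $\pi_{\rm init}$ on $\Lambda$ and $\pi_{\rm obs}$ on $\mathcal D$. The predicted density $\pi_{\rm pred}$, which is assumed to exist, is defined by

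$$\mathbb P_{\rm pred}(E)=\mathbb P_{\rm init}(Q^{-1}(E)),\qquad E\in\mathcal B_{\mathcal D}.\tag{1}$$

By linearity and monotone convergence, every Borel $g\ge0$ satisfies

$$\int_\Lambda (g\circ Q)\,\pi_{\rm init}\,d\mu_\Lambda=\int_{\mathcal D}g\,\pi_{\rm pred}\,d\mu_{\mathcal D}.\tag{2}$$

Let $\pi^n_{\rm obs}$ and $\pi^n_{\rm pred}$ be approximations of $\pi_{\rm obs}$ and $\pi_{\rm pred}$. Either sequence may be constant and equal to the exact density.

**Definition 2.1.** The exact and approximate updated densities are

$$\pi_{\rm up}:=\pi_{\rm init}\,(r\circ Q),\qquad \pi^n_{\rm up}:=\pi_{\rm init}\,(r_n\circ Q),\qquad\text{where}\quad r:=\frac{\pi_{\rm obs}}{\pi_{\rm pred}},\quad r_n:=\frac{\pi^n_{\rm obs}}{\pi^n_{\rm pred}}.$$

A ratio is set to zero where its denominator vanishes. As in [3], $\pi^n_{\rm up}$ is not renormalized.

**Assumption 1 (Predictability).** For some $C>0$ and every $n$,

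$$\pi_{\rm obs}\le C\pi_{\rm pred}\quad\text{and}\quad\pi^n_{\rm obs}\le C\pi^n_{\rm pred}\qquad\mu_{\mathcal D}\text{-a.e.}$$

This combines Assumptions 1 and 3 of [3], after taking the larger constant and discarding finitely many $n$. It implies that, almost everywhere,

$$0\le r,\,r_n\le C,\qquad r\,\pi_{\rm pred}=\pi_{\rm obs},\qquad r_n\,\pi^n_{\rm pred}=\pi^n_{\rm obs}.\tag{3}$$

Taking $g=r\mathbf 1_E$ in (2) gives data-consistency:

$$\mathbb P_{\rm up}(Q^{-1}(E))=\mathbb P_{\rm obs}(E).\tag{4}$$

### 2.2 Known Convergence Results

Rates are understood as in [3, Definition 5.2].

**Definition 2.2.** Suppose $\pi^n\to\pi$ in $L^p(\mathcal X)$, where $\pi$ is the density of $\mathbb P$. The rate is $O(\rho(n))$ *in an almost sense* if each $\epsilon>0$ admits a measurable set $A$ with $\mathbb P(A)<\epsilon$ and $\|\pi^n-\pi\|_{L^p(\mathcal X\setminus A)}=O(\rho(n))$.

The result to be reproved is the following.

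**Theorem A** ([3, Theorems 15–18]). *Let Assumption 1 hold and let $\pi_{\rm init}\in L^\infty(\Lambda)$. Suppose one of the sequences $(\pi^n_{\rm pred})$, $(\pi^n_{\rm obs})$ is exact and the other converges to its exact counterpart in $L^p(\mathcal D)$. Then $\pi^n_{\rm up}\to\pi_{\rm up}$ in $L^p(\Lambda)$. If the convergence on $\mathcal D$ has rate $O(\rho(n))$ in an almost sense, then so does the convergence on $\Lambda$.*

We use no result of [3]. The convergence proof needs only two textbook facts.

- **(F1)** A sequence that converges in measure has a subsequence that converges a.e. to the same limit [5, Theorem 2.30].
- **(F2)** If measurable functions $h_n$ tend to zero a.e. and $|h_n|\le h$ a.e. for an integrable $h$, then $\int h_n\to0$ [5, Theorem 2.24].

## 3. CONVERGENCE OF UPDATED DENSITIES IN $L^p$

### 3.1 Convergence with Approximate Densities

We first state the main theorem, in which both densities may be approximated.

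**Theorem 1** ($L^p$ Convergence). *Let Assumption 1 hold and let $\pi_{\rm init}\in L^p(\Lambda)$. If $\pi^n_{\rm obs}\to\pi_{\rm obs}$ and $\pi^n_{\rm pred}\to\pi_{\rm pred}$ in $\mu_{\mathcal D}$-measure, then $\pi^n_{\rm up}\to\pi_{\rm up}$ in $L^p(\Lambda)$.*

*Proof.* See APPENDIX A.1. □

A bounded probability density lies in $L^p$, since $\int\pi_{\rm init}^p\,d\mu_\Lambda\le\|\pi_{\rm init}\|_\infty^{p-1}$. Convergence in $L^p(\mathcal D)$ implies convergence in measure by Chebyshev's inequality. Theorem 1 therefore contains the convergence statement of Theorem A. The choice $\pi^n_{\rm obs}=\pi_{\rm obs}$ gives Theorem 15 of [3], and $\pi^n_{\rm pred}=\pi_{\rm pred}$ gives Theorem 17. Approximations with separate indices are covered by applying Theorem 1 along any sequence of index pairs tending to infinity.

### 3.2 Rates of Convergence

A rate requires some control of the denominator. For $K>0$, set

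$$\Lambda_K:=\{\lambda\in\Lambda:\ \pi_{\rm init}(\lambda)\le K\,\pi_{\rm pred}(Q(\lambda))\}.$$

The next estimate is a localized version of (E.1) and (E.2) in [3]. It places no condition on the initial density.

**Theorem 2** (Local Stability in $L^p$). *Let Assumption 1 hold. For all $K>0$ and $E\in\mathcal B_{\mathcal D}$,*

$$\|\pi^n_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda_K\cap Q^{-1}(E))}\le K^{1-1/p}\Big(\|\pi^n_{\rm obs}-\pi_{\rm obs}\|_{L^p(E)}+C\,\|\pi^n_{\rm pred}-\pi_{\rm pred}\|_{L^p(E)}\Big).$$

*Proof.* See APPENDIX A.2. □

**Corollary 1** (Rate of Convergence). *Let Assumption 1 hold and let $\pi_{\rm init}\in L^p(\Lambda)$. Suppose $\pi^n_{\rm obs}\to\pi_{\rm obs}$ and $\pi^n_{\rm pred}\to\pi_{\rm pred}$ in $L^p(\mathcal D)$, with rates $O(\gamma(n))$ and $O(\rho(n))$ in an almost sense. Then $\pi^n_{\rm up}\to\pi_{\rm up}$ in $L^p(\Lambda)$ with rate $O(\gamma(n)+\rho(n))$ in an almost sense.*

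*Proof.* See APPENDIX A.3. □

An exact sequence has rate zero, so Corollary 1 contains Theorems 16 and 18 of [3]. This recovers all of Theorem A.

## 4. STABILITY USING $f$-DIVERGENCES AND INTEGRAL PROBABILITY METRICS

The preceding results do not depend on this section. Its purpose is to show that the other stability results of [3] need no disintegration either, and to record two qualifications. The method is the change of variables (2), which [3, Appendix B.1] already uses for one of these results. Superscripts $A$ and $B$ denote two approximating pairs satisfying Assumption 1.

### 4.1 $f$-divergences

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0):=\lim_{t\downarrow0}f(t)$. Define $\varphi(a,b):=b\,f(a/b)$ for $b>0$ and $\varphi(a,0):=a\lim_{t\to\infty}f(t)/t$, with $0\cdot\infty=0$. For finite measures with densities, set

$$D_f(\mathbb P^A\,\|\,\mathbb P^B):=\int\varphi(\pi^A,\pi^B)\,d\mu.$$

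**Theorem 3** (Stability in $f$-divergence).

1. *If $\pi^A_{\rm pred}=\pi^B_{\rm pred}=\pi_{\rm pred}$, then*
$$D_f(\mathbb P^A_{\rm up}\|\mathbb P^B_{\rm up})=D_f(\mathbb P^A_{\rm obs}\|\mathbb P^B_{\rm obs}).$$
2. *If $\pi^A_{\rm obs}=\pi^B_{\rm obs}=\pi_{\rm obs}$, $\pi_{\rm pred}\le C_1\pi^A_{\rm pred}$ a.e., and $f\ge0$, then*
$$D_f(\mathbb P^A_{\rm up}\|\mathbb P^B_{\rm up})\le CC_1\,D_f(\mathbb P^B_{\rm pred}\|\mathbb P^A_{\rm pred}).$$

*Proof.* See APPENDIX B.1. □

Part 1 is Theorem 9 of [3], and the case $\pi^B_{\rm obs}=\pi_{\rm pred}$ is its Theorem 6. Part 2 is its Theorem 7, whose proof there uses $f\ge0$ tacitly. Section 5.3 shows that this condition cannot be dropped. Taking $f(t)=|t-1|$ gives the total variation results, Theorems 1–4 of [3].

### 4.2 Integral Probability Metrics

For a class $\mathcal F$ of bounded Borel functions, write $d_{\mathcal F}(\mathbb P^A,\mathbb P^B):=\sup_{h\in\mathcal F}\left|\int h\,d\mathbb P^A-\int h\,d\mathbb P^B\right|$. Let $Th(q)$ denote the conditional expectation of $h$ given $Q=q$ under $\mathbb P_{\rm init}$.

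**Theorem 4** (Observed Stability). *Let $\pi^A_{\rm pred}=\pi^B_{\rm pred}=\pi_{\rm pred}$, and let $\mathcal F$ and $\mathcal G$ be such classes on $\Lambda$ and $\mathcal D$. If $c>0$ and every $h\in\mathcal F$ has a version of $Th$ in $c\,\mathcal G$, then*

$$d_{\mathcal F}(\mathbb P^A_{\rm up},\mathbb P^B_{\rm up})\le c\,d_{\mathcal G}(\mathbb P^A_{\rm obs},\mathbb P^B_{\rm obs}).$$

*For $\mathcal F=\{g\circ Q:g\in\mathcal G\}$, equality holds with $c=1$.*

*Proof.* See APPENDIX B.2. □

This gives Theorem 12 and equation (12) of [3]. The corresponding bounds for predicted densities, Theorem 11 and equation (11) of [3], fail if their constant is to be independent of the approximation, as Section 5.3 shows.

## 5. EXAMPLES

Each example is computed in closed form. Below, $s_n$ is the function on $[0,1]$ that equals $1$ and $-1$ alternately on $2n$ consecutive intervals of equal length.

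### 5.1 Rates in an Almost Sense

We revisit the problem of [3, Section 6.2]. Here $\pi_{\rm init}=1$ on $[0,1]^2$ and $Q(\lambda)=\lambda_1+\lambda_2$, so $\pi_{\rm pred}(q)=\min(q,2-q)$. The observed density is exact, and it equals $4\min(q,1-q)$ on $[0,1]$ and zero elsewhere. For $n\ge2$, the approximation $\pi^n_{\rm pred}$ equals $q+1/n$ on $[0,1)$ and $(1-2/n)(2-q)$ on $[1,2]$. Its uniform error is $O(n^{-1})$, and Assumption 1 holds with $C=4$.

On $(0,1)$ we have $r-r_n=r/(1+nq)$, and $r=4$ on $(0,1/2]$. For $p>2$, formula (2), the substitution $t=nq$, and dominated convergence give

$$n^2\,\|\pi^n_{\rm up}-\pi_{\rm up}\|^p_{L^p(\Lambda)}=\int_0^n\frac{r(t/n)^p\,t}{(1+t)^p}\,dt\longrightarrow\frac{4^p}{(p-1)(p-2)}.$$

The rate on all of $\Lambda$ is thus exactly $n^{-2/p}$, while Theorem 2 gives $O(n^{-1})$ on each $\Lambda_K$. The exceptional set in Corollary 1 is therefore needed. Moreover, $\|\pi^n_{\rm up}-\pi_{\rm up}\|_\infty=4$ for every $n$, so Theorem 1 does not extend to $p=\infty$.

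### 5.2 Integrability of the Initial Density

Let $\Lambda=(0,1)^2$, $Q(\lambda)=\lambda_1$, and $\pi_{\rm init}(\lambda)=w(\lambda_2)$, where $w$ is a probability density outside $L^p$. Take $\pi^n_{\rm obs}=\pi_{\rm obs}=\pi_{\rm pred}=1$ and $\pi^n_{\rm pred}=1+s_1/n$ for $n\ge2$. Assumption 1 holds with $C=2$, and the approximations converge uniformly. However, $|\pi^n_{\rm up}-\pi_{\rm up}|\ge\pi_{\rm init}/(n+1)$, so every $L^p$ error is infinite. The hypothesis $\pi_{\rm init}\in L^p$ cannot be omitted from Theorem 1.

### 5.3 Oscillating Predicted Densities

Let $Q$ be the identity on $[0,1]$, let $\pi_{\rm init}=\pi_{\rm pred}=\pi_{\rm obs}=\pi^n_{\rm obs}=1$, and let $\pi^n_{\rm pred}=1+s_n/2$. Assumption 1 holds with $C=2$. Take $\mathcal F=\mathcal G=\{g:\|g\|_\infty+\operatorname{Lip}(g)\le1\}$. Then $T$ is the identity and $\mathcal F$ is the pullback of $\mathcal G$. The hypotheses of Theorems 11 and 14 of [3] hold with $\pi^A_{\rm pred}=\pi_{\rm pred}$, $\pi^B_{\rm pred}=\pi^n_{\rm pred}$, and $C_1=1$.

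The function $q\mapsto\int_0^qs_n$ vanishes at both endpoints and is bounded by $1/(2n)$. Integration by parts therefore gives $d_{\mathcal G}(\mathbb P_{\rm pred},\mathbb P^n_{\rm pred})\le1/(4n)$. On the other hand, $\pi^n_{\rm up}=1/\pi^n_{\rm pred}$ has mass $\tfrac12(\tfrac23+2)=\tfrac43$. Testing with $g=1$ gives $d_{\mathcal F}(\mathbb P_{\rm up},\mathbb P^n_{\rm up})\ge1/3$ for every $n$. Hence no uniform stability constant exists, and the predicted-density convergence asserted in [3, Remark 13] fails.

For $f(t)=t-1$, the same example has $D_f(\mathbb P^n_{\rm up}\|\mathbb P_{\rm up})=1/3$ and $D_f(\mathbb P_{\rm pred}\|\mathbb P^n_{\rm pred})=0$, although $\pi_{\rm pred}\le2\pi^n_{\rm pred}$. This explains the sign condition in Theorem 3.

## 6. CONCLUSIONS

Predictability bounds every approximate update by a fixed multiple of the initial density. This observation reduces the $L^p$ convergence theorem of [3] to dominated convergence and weakens its hypotheses on both the initial density and the approximations. Small values of the predicted density matter only for rates, and those follow from a single local estimate.

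## APPENDIX A. PROOFS OF THE $L^p$ RESULTS

This appendix proves the results of Section 3. The first subsection is the entire proof of the main theorem.

### APPENDIX A.1 Proof of Theorem 1: $L^p$ Convergence

*Proof.* Pass to a subsequence along which $\|\pi^n_{\rm up}-\pi_{\rm up}\|_{L^p(\Lambda)}$ tends to its limit superior. By (F1), pass to a further subsequence along which $\pi^n_{\rm obs}\to\pi_{\rm obs}$ and $\pi^n_{\rm pred}\to\pi_{\rm pred}$ a.e. It suffices to show that the norm tends to zero along this subsequence.

Let $S$ be the set of points of $\mathcal D$ where both limits hold, $\pi_{\rm pred}>0$, and $r$ and all $r_n$ lie in $[0,C]$. Then $r_n\to r$ on $S$. By (1) and (3),

$$\mathbb P_{\rm init}(Q^{-1}(S))=\mathbb P_{\rm pred}(S)=1,$$

so $\pi_{\rm init}=0$ a.e. outside $Q^{-1}(S)$. Hence, almost everywhere on $\Lambda$,

$$|\pi^n_{\rm up}-\pi_{\rm up}|^p=\pi_{\rm init}^p\,|r_n\circ Q-r\circ Q|^p$$

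tends to zero and is at most the integrable function $C^p\pi_{\rm init}^p$. By (F2), its integral tends to zero. □

### APPENDIX A.2 Proof of Theorem 2: Local Stability in $L^p$

*Proof.* On $\Lambda_K$ we have $\pi_{\rm init}^p\le K^{p-1}(\pi_{\rm pred}\circ Q)^{p-1}\,\pi_{\rm init}$. Applying (2) with $g=\mathbf 1_E\,\pi_{\rm pred}^{p-1}|r_n-r|^p$ gives

$$\int_{\Lambda_K\cap Q^{-1}(E)}|\pi^n_{\rm up}-\pi_{\rm up}|^p\,d\mu_\Lambda\le K^{p-1}\int_E\big|\pi_{\rm pred}\,(r_n-r)\big|^p\,d\mu_{\mathcal D}.$$

By (3), almost everywhere,

$$\pi_{\rm pred}\,(r_n-r)=(\pi^n_{\rm obs}-\pi_{\rm obs})-r_n\,(\pi^n_{\rm pred}-\pi_{\rm pred}).$$

Take $p$th roots and use the triangle inequality with $0\le r_n\le C$. □

### APPENDIX A.3 Proof of Corollary 1: Rate of Convergence

*Proof.* Convergence follows from Theorem 1. Given $\epsilon>0$, choose exceptional sets $A_1$ and $A_2$ for the observed and predicted rates, with $\mathbb P_{\rm obs}(A_1)<\epsilon/3$ and $\mathbb P_{\rm pred}(A_2)<\epsilon/(3C)$. Put $E:=\mathcal D\setminus(A_1\cup A_2)$. By (4) and Assumption 1,

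$$\mathbb P_{\rm up}(\Lambda\setminus Q^{-1}(E))\le\mathbb P_{\rm obs}(A_1)+C\,\mathbb P_{\rm pred}(A_2)<2\epsilon/3.$$

The sets $\Lambda_K$ increase with $K$. Their union contains $\{\pi_{\rm pred}\circ Q>0\}$, outside of which $\pi_{\rm up}=0$. Hence $\mathbb P_{\rm up}(\Lambda\setminus\Lambda_K)<\epsilon/3$ for some $K$. The complement of $\Lambda_K\cap Q^{-1}(E)$ then has $\mathbb P_{\rm up}$-measure less than $\epsilon$, and Theorem 2 gives the stated rate on $\Lambda_K\cap Q^{-1}(E)$. □

## APPENDIX B. PROOFS OF THE REMAINING STABILITY RESULTS

This appendix proves the results of Section 4.

### APPENDIX B.1 Proof of Theorem 3: Stability in $f$-divergence

*Proof.* If $\kappa$ is a subgradient of $f$ at $1$, then $\varphi(a,b)\ge\kappa(a-b)$, so all integrals below are defined in $(-\infty,\infty]$. Also, $\varphi(ta,tb)=t\,\varphi(a,b)$ for $t\ge0$. This homogeneity and (2), applied to positive and negative parts, give

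$$D_f(\mathbb P^A_{\rm up}\|\mathbb P^B_{\rm up})=\int_{\mathcal D}\pi_{\rm pred}\,\varphi(r^A,r^B)\,d\mu_{\mathcal D}.$$

In Part 1, the integrand equals $\varphi(\pi^A_{\rm obs},\pi^B_{\rm obs})$ a.e., by homogeneity and (3).

In Part 2, the integrand vanishes where $\pi_{\rm obs}=0$. At almost every other point, $\pi^A_{\rm pred}$ and $\pi^B_{\rm pred}$ are positive and the integrand equals

$$\frac{\pi_{\rm obs}}{\pi^B_{\rm pred}}\cdot\frac{\pi_{\rm pred}}{\pi^A_{\rm pred}}\cdot\varphi(\pi^B_{\rm pred},\pi^A_{\rm pred}).$$

The first two factors are at most $C$ and $C_1$. Since $\varphi\ge0$, integration gives the claim. □

### APPENDIX B.2 Proof of Theorem 4: Observed Stability

*Proof.* Let $h$ be a bounded Borel function on $\Lambda$. The defining property of conditional expectation and (3) give

$$\int_\Lambda h\,d(\mathbb P^A_{\rm up}-\mathbb P^B_{\rm up})=\int_{\mathcal D}(Th)\,(r^A-r^B)\,d\mathbb P_{\rm pred}=\int_{\mathcal D}Th\;d(\mathbb P^A_{\rm obs}-\mathbb P^B_{\rm obs}).$$

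Taking absolute values and the supremum over $\mathcal F$ proves the inequality. The equality follows because $g$ is a version of $T(g\circ Q)$. □
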